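# Discrete H–limits of linear finite elements in dimension n ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the limits that can arise when a sequence of symmetric, uniformly elliptic diffusion matrices is discretized with linear finite elements in dimension $n\ge3$. If no angle condition is imposed on the meshes, the discrete H–limits are exactly the matrix fields between the H–limit and the weak limit. For periodic coefficients a dense subset of this interval is reached on shape regular, quasi-uniform meshes, whose shape constant depends on the target. This yields a necessary and sufficient condition under which the optimal values of discretized $L^2$ least squares identification converge for all data and all shape regular meshes. A convex, H–closed admissible set is not enough, even on the standard tetrahedral mesh. The main tool is that, for $n\ge3$, every closed subspace of $H^1_0$ is a limit of linear finite element spaces with vanishing mesh size.

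**Mathematics Subject Classification (2020):** 35B27, 49J45, 65N21, 65N30

**Keywords:** Parameter identification, discrete H–convergence, G–closure, variational discretization, Mosco convergence.

## 1 Introduction

We study the discretization of optimization problems whose unknown is the matrix $A$ in

$$-\operatorname{div}(A\nabla y)=g\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^n$, $n\ge 2$, is a bounded, connected, polyhedral Lipschitz domain. We fix $0<a<b$ and let $\mathcal M$ be the set of measurable symmetric matrix fields with $aI\le A\le bI$. The solution of (1.1) is written $T(A,g)$, and its Galerkin approximation in a closed subspace $X\subset H^1_0(\Omega)$ is written $T_X(A,g)$.

Let $K$ be a nonempty compact set of symmetric matrices with eigenvalues in $[a,b]$, and let $R:K\to\mathbb R$ be continuous. Given $\gamma>0$ and data $(z^{(i)},f^{(i)})\in L^2(\Omega)\times H^{-1}(\Omega)$, consider

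$$(P)\qquad \inf_{A\in L^\infty(\Omega;K)}J(A):=\frac12\sum_{i=1}^N\|T(A,f^{(i)})-z^{(i)}\|_{L^2}^2+\gamma\int_\Omega R(A)\,dx .$$

Replacing $T$ by $T_{X_h}$, where $X_h$ is a space of linear finite elements, gives the variational discretization $(P_h)$ with functional $J_h$.

Deckelnick and Hinze [7] proved convergence of this method for $K=\{aI\le A\le bI\}$ and $R(A)=\frac12|A|^2$. Their tool is discrete H–convergence. Given finite element spaces $X_k$, a sequence $A_k\in\mathcal M$ *Hd–converges* to $B\in\mathcal M$ if for every $g\in H^{-1}(\Omega)$

$$T_{X_k}(A_k,g)\rightharpoonup T(B,g)\ \text{ in }H^1_0,\qquad A_k\nabla T_{X_k}(A_k,g)\rightharpoonup B\nabla T(B,g)\ \text{ in }L^2. \tag{1.2}$$

They show that on shape regular meshes every sequence in $\mathcal M$ has an Hd–convergent subsequence [7, Theorem 3.2], and that $B$ lies below the weak limit $A^0$ [7, Corollary 3.3]. The Galerkin principle also places $B$ above the H–limit $A^H$, so that

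$$A^H\le B\le A^0 . \tag{1.3}$$

To use other prior information on the material, or another regularization, one has to know what else the limit $B$ inherits from the sequence. We prove that for $n\ge3$ it inherits nothing beyond (1.3).

* For every sequence $(A_k)$, every field satisfying (1.3) is an Hd–limit along meshes on which the finite element method converges for each fixed coefficient (Theorem 3.2). These meshes need not satisfy an angle condition.
* For periodic coefficients, the limits along shape regular, quasi-uniform families are dense in the interval (1.3) (Theorem 3.3). The shape constant depends on the family.
* Our main application, Theorem 4.3, is a necessary and sufficient condition on $(K,R)$ for $\inf J_h\to\inf J$ to hold for all domains, data and shape regular families.

In Section 5 we give a convex, H–closed set $K$ for which $(P)$, with the regularization of [7], always has a solution, while $(P_h)$ misses the optimal value for suitable data on the standard tetrahedral mesh of the cube.

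For $n=2$ the inequalities (1.3) and the sufficiency part of Theorem 4.3 remain valid. We do not settle the converse statements in the plane.

We now turn to earlier work. Discrete H–convergence was introduced for finite volume schemes by Eymard and Gallouët [10], who noted that the discrete limit can differ from the H–limit. Convergence with noisy data and error bounds under source conditions are obtained in [8, 11], again for admissible sets given by eigenvalue bounds. In topology optimization, the excess stiffness of mesh-scale patterns is known as the checkerboard effect [9]. Braides and Francfort [4] derived bounds for two-phase square resistor lattices. We are not aware of an earlier characterization of finite element H–limits.

The proofs rest on Theorem 2.5: for $n\ge3$, every closed subspace of $H^1_0(\Omega)$ is a limit of linear finite element spaces with vanishing mesh size. That flat elements can spoil convergence goes back to the Schwarz lantern and to the examples in [3, 13], see also [12]. We combine this effect with the classical rigidity of piecewise affine functions on simple cell complexes [2, 6]. Theorem 2.5 is similar in spirit to the closure theorem of Camar-Eddine and Seppecher [5] for elastic materials of unbounded contrast, but here only the mesh varies.

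## 2 Limits of finite element spaces

We treat two cases together: either $V=H^1_0(\Omega)$, or $\Omega=Y:=(0,1)^n$ and $V=H^1_{\rm per}(Y)$. A *triangulation* $\mathcal T$ is a conforming simplicial triangulation of $\bar\Omega$, with no angle condition. In the periodic case its integer translates must form a triangulation of $\mathbb R^n$. We set

$$X(\mathcal T):=\{v\in V\mid v\text{ is affine on each simplex of }\mathcal T\}.$$

For closed subspaces of $V$ we write $X_k\to W$ (Mosco convergence) if

1. every $w\in W$ is a strong limit of elements $v_k\in X_k$, and
2. every weak limit of a subsequence of elements $v_k\in X_k$ belongs to $W$.

This is equivalent to pointwise convergence of the orthogonal projections, and is therefore metrizable. If $X_k\to W$, and $A_k\to A$ in $L^1$ with $A_k\in\mathcal M$, then the Galerkin solutions for $(A_k,X_k)$ converge strongly to the Galerkin solution for $(A,W)$, modulo constants in the periodic case. Indeed, the two properties identify the weak limit, and the energies converge.

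The Kuhn triangulation $\mathcal K$ of $\mathbb R^n$ consists of the simplices with vertices

$$z,\quad z+e_{\pi(1)},\quad z+e_{\pi(1)}+e_{\pi(2)},\ \dots,\ z+e_1+\dots+e_n,$$

where $z\in\mathbb Z^n$ and $\pi$ is a permutation. It is cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_j\in\mathbb Z$.

We flatten it as follows. For a unit vector $\nu$ choose $\tau_1,\dots,\tau_n$ spanning $\nu^\perp$ with $\sum_i i\tau_i=0$. For $t>0$ the vectors $g_i:=t\tau_i+t^3\nu$ form a basis, and

$$\sum_{i=1}^n i\,g_i=\tfrac{n(n+1)}2\,t^3\nu. \tag{2.1}$$

Let $\mathcal K(\nu,t)$ be the image of $\mathcal K$ under $e_i\mapsto g_i$. Its simplices have diameter $O(t)$.

**Lemma 2.1.** *Let $P$ be a convex polytope, $t_k\to0$ and $v_k\rightharpoonup u$ in $H^1(P)$. Suppose that $v_k$ is affine on every simplex of $\mathcal K(\nu,t_k)$ contained in the interior of $P$. Then $\partial_\tau\partial_{\tau'}u=0$ in $P$ for all $\tau,\tau'\perp\nu$.*

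*Proof.* We drop the index $k$, work away from $\partial P$, and put $D_iv(x):=v(x+g_i)-v(x)$. Let $i\ne j$ and let $z$ be a node. Take two simplices $S,S'$ starting at $z$ whose permutations begin with $(i,j)$ and $(j,i)$ and agree otherwise. The vector $\zeta:=\nabla v|_S-\nabla v|_{S'}$ satisfies

$$\zeta\cdot g_j=-\zeta\cdot g_i=D_iD_jv(z),\qquad \zeta\cdot g_l=0\quad(l\ne i,j).$$

By (2.1),
$$(j-i)D_iD_jv(z)=\tfrac{n(n+1)}2t^3\,\zeta\cdot\nu.$$
The function $D_iD_jv$ is again piecewise affine on $\mathcal K(\nu,t)$, and all simplices have the same volume. Summing over the nodes gives, for $U\Subset\operatorname{int}P$ and small $t$,

$$\|t^{-2}D_iD_jv\|_{L^2(U)}\le Ct\,\|\nabla v\|_{L^2(P)}.$$

Passing to the limit in distributions, we obtain $\partial_{\tau_i}\partial_{\tau_j}u=0$ for $i\neq j$. Each $\tau_i$ is a linear combination of the others, so this also holds for $i=j$. ∎

The next lemma joins such meshes together.

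**Lemma 2.2.** *Let $\bar\Omega$ be the union of finitely many convex polytopes $P_j$ with disjoint interiors, let $\nu_j$ be unit vectors and let $t>0$. There is a triangulation of mesh size $O(t)$ such that every simplex lies in some $P_j$, and which contains, for each $j$, all simplices of $\mathcal K(\nu_j,t)$ lying in the interior of $P_j$.*

*Proof.* Consider the finite arrangement formed, for all $j$, by the facet hyperplanes of $P_j$ and the hyperplanes of $\mathcal K(\nu_j,t)$ that meet $P_j$. Partition $\bar\Omega$ into

* the relatively open faces of this arrangement which lie in $\bigcup_j\partial P_j$, and
* the nonempty sets $\sigma\cap\operatorname{int}P_j$, where $\sigma$ is a relatively open simplex of $\mathcal K(\nu_j,t)$ of any dimension.

In the periodic case, replace the partition of each open face of $\partial Y$ by its common refinement with the translated partitions of all faces equivalent to it modulo $\mathbb Z^n$.

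Every piece is a relatively open convex polytope whose boundary is a union of pieces of lower dimension. We triangulate the pieces in order of increasing dimension. A simplex of $\mathcal K(\nu_j,t)$ whose closure lies in $\operatorname{int}P_j$ is kept; note that its faces have been kept too. Any other piece is coned from its barycentre over the triangulation of its boundary. The result is conforming, respects periodicity and has the stated properties. ∎

Recall that an $n$-dimensional convex polytope is *simple* if exactly $n$ facets meet at each vertex. The following lemma is the only step of the construction that needs $n\ge3$.

**Lemma 2.3.** *Let $n\ge3$, let $P$ be a simple polytope and let $\varepsilon>0$. There are a subdivision of $P$ into convex polytopes $P_j$, unit vectors $\nu_j$ and $t_0>0$ with the following property. If $t<t_0$ and $v\in H^1(P)$ is affine on all simplices of $\mathcal K(\nu_j,t)$ in $\operatorname{int}P_j$, for every $j$, then*

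$$\min_{\ell\ {\rm affine}}\|v-\ell\|_{L^2(P)}\le\varepsilon\|v\|_{H^1(P)}. \tag{2.2}$$

*Proof.* Assume $0\in\operatorname{int}P$ and put $P_0:=(1-\delta)P$, where $0<\delta\le\frac12$. If $u\in H^1(P)$ equals an affine function $\ell$ on $P_0$, the Hölder and Sobolev inequalities give

$$\|u-\ell\|_{L^2(P)}\le C|P\setminus P_0|^{1/n}\|u\|_{H^1(P)}.$$

Fix $\delta$ so that the factor on the right is at most $\varepsilon/2$. For each facet $F_j$ of $P$ let $P_j$ be the convex hull of $F_j\cup(1-\delta)F_j$, and let $\nu_j$ be the normal of $F_j$. The vector $\nu_0$ is arbitrary. By Rellich's theorem it suffices to show that any weak limit $u$, as $t\to0$, of functions as in the statement is affine on $P_0$.

By Lemma 2.1, $u$ is affine on almost every slice of $P_j$ parallel to $F_j$. Its trace on each facet of $P_0$ is therefore affine. Two of these affine functions agree on a common face of dimension $n-2$, since a function in $H^{1/2}(\partial P_0)$ cannot jump across such a face.

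At a vertex $z$ of $P_0$ there are $n$ linearly independent edges. Each facet through $z$ is spanned by $n-1$ of them, and any two of these facets share a face of dimension $n-2$. Hence one affine function $\ell_z$ on $\mathbb R^n$ agrees with $u$ on all facets through $z$. Adjacent vertices $z,z'$ lie in $n-1\ge2$ common facets, whose union affinely spans $\mathbb R^n$. Thus $\ell_z=\ell_{z'}$, and all $\ell_z$ equal one function $\ell$.

Now $u-\ell\in H^1_0(P_0)$, and Lemma 2.1 gives $\partial_\tau^2(u-\ell)=0$ in $P_0$ for some $\tau\neq0$. Testing with $u-\ell$ shows that $u=\ell$ on $P_0$. ∎

We next construct partitions into simple polytopes that carry very few continuous piecewise affine functions. Let

$$p_i=\max_\alpha\ell_{i\alpha},\qquad 0\le i\le d,$$

be maxima of finitely many affine functions. A nonempty set $\{p_i=\ell_{i\alpha}\}$ is called a *region* of $p_i$. A nonempty intersection of regions, one for each $i$, is called a *cell*.

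At a point $x$ choose an active index $\alpha_i$ for each $i$, and consider the vectors

$$\nabla\ell_{i\alpha}-\nabla\ell_{i\alpha_i},\qquad 0\le i\le d,\quad \alpha\ne\alpha_i\text{ active at }x. \tag{2.3}$$

Let $\kappa(x)$ be their number. We say that the $p_i$ are in *general position* if these vectors are linearly independent at every $x$. In that case all cells have interior points, bounded cells are simple, and $\{\kappa\ge j\}$ is a polyhedral set of dimension at most $n-j$.

General position can be achieved by an arbitrarily small change of the constant terms of the $\ell_{i\alpha}$. Indeed, for each of the finitely many dependent families of the form (2.3), solvability of the equations $\ell_{i\alpha}(x)=\ell_{i\alpha_i}(x)$ imposes a nontrivial linear relation on those constants.

**Lemma 2.4.** *Let $p_0,\dots,p_d$ be in general position. Let $U\subset U'$ be open sets such that $U$ is connected and every region meeting $U$ is a compact subset of $U'$. If $u\in H^1(U')$ is affine on the intersection of $U'$ with each cell, then on $U$ it is a linear combination of $1,x_1,\dots,x_n,p_0,\dots,p_d$.*

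*Proof.* Near a point of $U'$ with $\kappa=1$, exactly one gradient $\nabla p_i$ jumps, across a hyperplane. The jump of $\nabla u$ is normal to this hyperplane. Hence $[\nabla u]=s\,[\nabla p_i]$, with $s$ locally constant on $\{\kappa=1\}$.

Around a point with $\kappa=2$ the jumps of $\nabla u$ sum to zero. There are two cases.

If three pieces of one $p_i$ meet, with gradients $\xi_1,\xi_2,\xi_3$, then
$$s_{12}(\xi_2-\xi_1)+s_{23}(\xi_3-\xi_2)+s_{31}(\xi_1-\xi_3)=0.$$
General position forces $s_{12}=s_{23}=s_{31}$.

Otherwise an interface of $p_i$ crosses an interface of $p_j$, $j\ne i$. Denote by $s_i,s_i'$ and $s_j,s_j'$ the values on their two halves. Then
$$(s_i-s_i')[\nabla p_i]+(s_j-s_j')[\nabla p_j]=0,$$
so that $s_i=s_i'$ and $s_j=s_j'$.

The boundary of a bounded region is a polyhedral $(n-1)$-sphere. It stays connected when the set $\{\kappa\ge3\}$, of dimension at most $n-3$, is removed. Therefore $s$ is constant on the boundary of every region meeting $U$. Since $U$ is connected, any two such regions of $p_i$ are joined by a chain of such regions with common facets. So $s$ has a single value $s_i$ on all interfaces of $p_i$ in $U$. The gradient of $u-\sum_is_ip_i$ then has no jumps in $U$, and this function is affine there. ∎

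We can now prove the approximation theorem.

**Theorem 2.5.** *Let $n\ge3$ and let $W$ be a closed subspace of $V$, which contains the constants in the periodic case. Then there are triangulations $\mathcal T_k$ with mesh size tending to zero such that $X(\mathcal T_k)\to W$.*

*Proof.* Mosco convergence is metrizable, $W$ is a limit of finite-dimensional subspaces, and smooth functions are dense. We may thus assume that $W$ is spanned by linearly independent functions $w_1,\dots,w_d\in C_0^\infty(\Omega)$. In the periodic case we take instead smooth periodic functions which are independent modulo constants, together with the constants.

Let $q(x):=|x|^2+(\sum_jx_j)^2$. A combination of $q$ and affine functions lies in $V$ only if it is zero or, in the periodic case, constant. In the Dirichlet case this follows from strict convexity on a boundary facet. In the periodic case it holds because $q(x+e_1)-q(x)$ is not constant on $\{x_1=0\}$.

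Choose $\lambda$ so large that $c_0:=\lambda q$ and $c_i:=w_i+\lambda q$ are uniformly convex. The functions $1,x_1,\dots,x_n,c_0,\dots,c_d$ are linearly independent on $\Omega$, and their span $S$ satisfies

$$S\cap V=W. \tag{2.4}$$

*Step 1: Piecewise affine approximation.* Let $\eta=1/m$ with $m\in\mathbb N$ large, and fix a ball containing $\bar\Omega$ in its interior. Let $\ell_{i\alpha}$ be the tangent planes of $c_i$ at the points $z_\alpha$ of $\eta\mathbb Z^n$ in this ball. Shift them by at most $\eta^2$ so that the functions $p_i:=\max_\alpha\ell_{i\alpha}$ are in general position.

Taylor's formula shows that $|p_i-c_i|\le C\eta^2$ near $\bar\Omega$. It also shows that $\ell_{i\alpha}$ can be active at such a point $x$ only if $|x-z_\alpha|\le C\eta$. Consequently $|\nabla p_i-\nabla c_i|\le C\eta$ a.e. in $\Omega$, and the regions meeting $\bar\Omega$, being convex, have diameter at most $C\eta$.

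Let $b_i\in V$ be the nodal interpolant of $w_i$ on $\eta\mathcal K$. Let $\rho$ be the distance to $\partial\Omega$ in the maximum norm, which is piecewise affine. Put

$$v_i^\eta:=\max\{b_i-\rho,\ \min\{p_i-p_0,\ b_i+\rho\}\}.$$

These functions are piecewise affine and uniformly Lipschitz. They equal $b_i$ on $\partial\Omega$ and $p_i-p_0$ on $\{\rho>C\eta^2\}$. Hence $v_i^\eta\in V$, and $v_i^\eta\to w_i$ in $H^1$ as $\eta\to0$.

*Step 2: The mesh.* Let $U_\eta$ be the component of $\{x\in\Omega\mid\rho>\sqrt\eta\}$ containing a fixed point of $\Omega$, and let $U'_\eta:=\{x\in\Omega\mid\rho>\sqrt\eta/2\}$. The sets $U_\eta$ exhaust $\Omega$.

Call a cell *inner* if it meets $U_\eta'$. For small $\eta$ the inner cells are simple polytopes in $\Omega$ on which all $v_i^\eta$ are affine. Subdivide each of them according to Lemma 2.3, with a parameter $\varepsilon$. Cut the rest of $\bar\Omega$ into convex polytopes on which all $v_i^\eta$ are affine, and assign arbitrary unit vectors to these.

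For small $t$, Lemma 2.2 gives a triangulation $\mathcal T_{\eta,\varepsilon}$ of mesh size at most $\eta$. Its finite element space contains all $v_i^\eta$, and its elements satisfy (2.2) on each inner cell.

Let $S_\eta:=\operatorname{span}\{1,x_1,\dots,x_n,p_0,\dots,p_d\}$. We claim that for sufficiently small $\varepsilon=\varepsilon(\eta)$,

$$\min_{s\in S_\eta}\|v-s\|_{L^2(U_\eta)}\le\eta\,\|v\|_{H^1(\Omega)}\qquad\text{for all }v\in X(\mathcal T_{\eta,\varepsilon}). \tag{2.5}$$

Otherwise there are counterexamples of norm one with $\varepsilon\to0$, and a subsequence converges weakly in $H^1$ and strongly in $L^2$. By (2.2) the limit is affine on every inner cell. By Lemma 2.4 it agrees on $U_\eta$ with an element of $S_\eta$, which is a contradiction. Set $\mathcal T_\eta:=\mathcal T_{\eta,\varepsilon(\eta)}$.

*Step 3: The limit $\eta\to0$.* By Step 1, every element of $W$ is a strong limit of elements of $X(\mathcal T_\eta)$. Conversely, let $v_\eta\in X(\mathcal T_\eta)$ converge weakly to $v$ along a subsequence. By (2.5) there are $s_\eta\in S_\eta$ with $s_\eta\to v$ in $L^2_{\rm loc}(\Omega)$. The generators of $S_\eta$ converge uniformly to those of $S$, which are linearly independent on some compact subset of $\Omega$. The coefficients of $s_\eta$ therefore converge, so $v\in S$. Now (2.4) gives $v\in W$. ∎

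## 3 Characterization of discrete H–limits

We use the following standard facts on H–convergence, see [1, Chapter 1].

* It makes $\mathcal M$ a compact metrizable space, it is local, and it is implied by convergence in $L^1$.
* It does not depend on boundary conditions. If $A_k$ H–converges to $A^H$, $u_k\rightharpoonup u$ in $H^1(U)$ for an open set $U\subset\Omega$, and $\operatorname{div}(A_k\nabla u_k)$ is independent of $k$, then $A_k\nabla u_k\rightharpoonup A^H\nabla u$ in $L^2(U)$.

A sequence of triangulations is called *admissible* if the mesh size tends to zero and $X(\mathcal T_k)\to H^1_0(\Omega)$. It is called *regular* if the mesh size tends to zero and the meshes are uniformly shape regular. Regular sequences are admissible.

**Lemma 3.1.** *Let $n\ge2$. Suppose that $A_k\in\mathcal M$ H–converges to $A^H$, converges weakly$^*$ to $A^0$, and Hd–converges to $B$ along an admissible sequence. Then $A^H\le B\le A^0$ a.e.*

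*Proof.* We have
$$\langle g,T_{X_k}(A_k,g)\rangle=\max_{v\in X_k}\Big(2\langle g,v\rangle-\int_\Omega A_k\nabla v\cdot\nabla v\,dx\Big).$$
This is at most $\langle g,T(A_k,g)\rangle$. For a lower bound insert $v_k\in X_k$ with $v_k\to T(A^0,g)$ strongly. In the limit,
$$\langle g,T(A^0,g)\rangle\le\langle g,T(B,g)\rangle\le\langle g,T(A^H,g)\rangle.$$
Inversion reverses the order of positive operators, so
$$\int_\Omega A^H\nabla v\cdot\nabla v\le\int_\Omega B\nabla v\cdot\nabla v\le\int_\Omega A^0\nabla v\cdot\nabla v\qquad\text{for all }v\in H^1_0(\Omega).$$
Take $v=\lambda^{-1}\chi(x)\sin(\lambda\xi\cdot x)$ with $\chi\in C_0^\infty(\Omega)$ and let $\lambda\to\infty$. ∎

The same test functions show that an element of $\mathcal M$ is determined by its solution operator.

For the converse we need a parametrization of matrix intervals. Let $0\le D\le C$ be symmetric matrices and let $\delta>0$. Define

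$$L_\delta:=(C+2\delta I)(D+\delta I)^{-1}(C+2\delta I)-C .$$

Since $D+\delta I\le C+2\delta I$, we have $L_\delta\ge2\delta I$. Moreover, $C(C+2\delta I)^{-1}$ tends to the orthogonal projection onto the range of $C$, which contains the range of $D$. Hence

$$C(C+L_\delta)^{-1}C\to D\qquad\text{as }\delta\to0. \tag{3.1}$$

**Theorem 3.2.** *Let $n\ge3$. Suppose that $A_k\in\mathcal M$ H–converges to $A^H$ and converges weakly$^*$ to $A^0$. A field $B\in\mathcal M$ is the Hd–limit of $(A_k)$ along some admissible sequence of triangulations if and only if $A^H\le B\le A^0$ a.e.*

*Proof.* Necessity is Lemma 3.1. So let $A^H\le B\le A^0$.

*Step 1: Reduction to arbitrary subspaces.* Choose dense sequences $(g_j)$ and $(v_j)$ in the unit balls of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$. For a closed subspace $X$ put $y_j:=T_X(A_k,g_j)$ and

$$d_k(X):=\sum_j2^{-j}\Big(\|y_j-T(B,g_j)\|_{L^2}+\|A_k\nabla y_j-B\nabla T(B,g_j)\|_{H^{-1}}+\operatorname{dist}_{H^1}(v_j,X)\Big).$$

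By the uniform energy bounds, it suffices to find triangulations $\mathcal T_k$ of mesh size at most $1/k$ with $d_k(X(\mathcal T_k))\to0$. For fixed $k$, the function $d_k$ is continuous under Mosco convergence. By Theorem 2.5 we therefore only have to prove that

$$\inf_Wd_k(W)\to0\qquad\text{as }k\to\infty, \tag{3.2}$$

where $W$ runs through all closed subspaces of $H^1_0(\Omega)$.

*Step 2: Correctors.* Put $C:=A^0-A^H$ and $D:=A^0-B$, and define $L_\delta$ pointwise. Let $\varphi_k=(\varphi_k^1,\dots,\varphi_k^n)$, where $\varphi^i_k\in H^1_0(\Omega)$ solves
$$\operatorname{div}\big(A_k(e_i+\nabla\varphi_k^i)\big)=\operatorname{div}(A^He_i).$$
Then $\varphi_k^i\rightharpoonup0$ in $H^1$ and $A_k\nabla\varphi_k^i\rightharpoonup-Ce_i$ in $L^2$. By the div–curl lemma,

$$A_k\nabla\varphi_k^i\cdot\nabla\varphi_k^j=A_k(e_i+\nabla\varphi_k^i)\cdot\nabla\varphi_k^j-e_i\cdot A_k\nabla\varphi_k^j\ \to\ C_{ij}$$

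in distributions.

*Step 3: The subspaces.* Take increasing finite-dimensional spaces $V_m\subset C_0^\infty(\Omega)$ and $\mathcal F_m\subset C_0^\infty(\Omega)^n$ whose unions are dense in $H^1_0$ and $L^2$, respectively. Fix $m$ and $\delta$.

Choose balls $\omega_k\subset\Omega$ with $|\omega_k|+\|\nabla\varphi_k\|_{L^2(\omega_k)}\to0$. Since $H^1_0(\omega_k)$ has infinite dimension, there are linear maps $\psi_k:\mathcal F_m\to H^1_0(\omega_k)$ with

$$\int_\Omega A_k\nabla(\psi_kF)\cdot\nabla(\psi_kF)\,dx=\int_\Omega L_\delta F\cdot F\,dx .$$

Let $W_k$ consist of the functions

$$u_k(v,F):=v+F\cdot\varphi_k+\psi_kF,\qquad (v,F)\in V_m\times\mathcal F_m .$$

By the choice of $\omega_k$, the function $\psi_kF$ and its flux tend weakly to zero, and its energy products with the other two terms vanish in the limit. Step 2 thus gives
$$u_k\rightharpoonup v,\qquad A_k\nabla u_k\rightharpoonup A^0\nabla v-CF,$$
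and the energies $\int_\Omega A_k\nabla u_k\cdot\nabla u_k\,dx$ converge to

$$E(v,F):=\int_\Omega \Big(A^H\nabla v\cdot\nabla v+C(\nabla v-F)\cdot(\nabla v-F)+L_\delta F\cdot F\Big)dx .$$

*Step 4: Passage to the limit.* The form $E$ is bounded and coercive on $H^1_0\times L^2$. Hence, for large $k$, the Galerkin solution $T_{W_k}(A_k,g)$ has unique parameters $(v,F)$. As $k\to\infty$ they converge to the minimizer of $\frac12E(v,F)-\langle g,v\rangle$ on $V_m\times\mathcal F_m$.

As $m\to\infty$, these minimizers converge strongly to the minimizer on $H^1_0\times L^2$, which is

$$F=(C+L_\delta)^{-1}C\nabla v,\qquad v=T(B_\delta,g),\qquad B_\delta:=A^0-C(C+L_\delta)^{-1}C .$$

The associated flux is $A^0\nabla v-CF=B_\delta\nabla v$. Finally, $B_\delta\in\mathcal M$, and $B_\delta\to B$ a.e. by (3.1). Since also $V_m\subset W_k$, letting $k\to\infty$, then $m\to\infty$, and then $\delta\to0$ proves (3.2). ∎

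We turn to regular meshes. For a $Y$-periodic symmetric field $A$ with $aI\le A\le bI$, and a closed subspace $W\subset H^1_{\rm per}(Y)$ containing the constants, define the symmetric matrix $A^W$ by

$$A^W\xi\cdot\xi:=\min_{w\in W}\big\langle A(\xi+\nabla w)\cdot(\xi+\nabla w)\big\rangle . \tag{3.3}$$

Here $\langle\cdot\rangle$ is the mean over $Y$. For $W=H^1_{\rm per}(Y)$ we obtain the homogenized matrix $A^\#$, which is the H–limit of $A(m\,\cdot)$. For $W=X(\mathcal T)$ we write $A^{\mathcal T}$.

Repeating a periodic triangulation $\mathcal T$ and scaling by $1/m$ gives a triangulation $\mathcal T/m$ of $Y$. The family $(\mathcal T/m)_{m\in\mathbb N}$ is regular and quasi-uniform.

**Theorem 3.3.** *Let $A$ be periodic as above.*

*(a) For $n\ge2$ and every periodic triangulation $\mathcal T$, the sequence $A(m\,\cdot)$ Hd–converges on $Y$ to $A^{\mathcal T}$ along $(\mathcal T/m)$.*

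*(b) For $n\ge3$,*
$$\overline{\{A^{\mathcal T}\mid\mathcal T\text{ a periodic triangulation}\}}=\{B=B^t\mid A^\#\le B\le\langle A\rangle\}.$$

*Proof.* (a) Let $y_m$ be the discrete solution with right-hand side $g$. Along a subsequence, $y_m\rightharpoonup y$ and $A(m\,\cdot)\nabla y_m\rightharpoonup\sigma$, where $-\operatorname{div}\sigma=g$.

Let $w_\xi\in X(\mathcal T)$ be a minimizer in (3.3), and put $u_m:=\xi\cdot x+m^{-1}w_\xi(mx)$. The flux $A(m\,\cdot)\nabla u_m$ is orthogonal to the gradients of all interior nodal basis functions, and it converges weakly to $A^{\mathcal T}\xi$.

For $\chi\in C_0^\infty(Y)$, the functions $\chi u_m$ and $\chi y_m$ differ from their nodal interpolants by $O(1/m)$ in $H^1$, because the family is regular. As in [7, proof of Theorem 3.2], we test each discrete equation with the interpolant formed from the other function. This gives two expressions for the same limit:

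$$\int_Y\chi\,\sigma\cdot\xi\,dx=\lim_{m\to\infty}\int_Y\chi A(mx)\nabla y_m\cdot\nabla u_m\,dx=\int_Y\chi A^{\mathcal T}\xi\cdot\nabla y\,dx .$$

Thus $\sigma=A^{\mathcal T}\nabla y$, and the whole sequence converges.

(b) The inclusion $\subset$ follows from (3.3). Conversely, let $B$ lie in the interval. Put $C:=\langle A\rangle-A^\#$ and $D:=\langle A\rangle-B$. The periodic correctors $\varphi^i$ satisfy
$$\langle A\nabla\varphi^i\rangle=-Ce_i,\qquad\langle A\nabla\varphi^i\cdot\nabla\varphi^j\rangle=C_{ij}.$$
Choose $\psi^1,\dots,\psi^n$, supported in a small ball, with $\langle A\nabla\psi^i\cdot\nabla\psi^j\rangle=(L_\delta)_{ij}$. Let $W$ be spanned by the constants and the functions $\varphi^i+\psi^i$. As the ball shrinks,
$$A^W\to\langle A\rangle-C(C+L_\delta)^{-1}C,$$
which tends to $B$ as $\delta\to0$ by (3.1). For each such $W$, Theorem 2.5 gives periodic triangulations with $X(\mathcal T_k)\to W$, and hence $A^{\mathcal T_k}\to A^W$. ∎

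## 4 Convergence of the discretized identification problem

Let $A$ run through all measurable $Y$-periodic fields with values in $K$, and define

$$\mathcal G:=\overline{\{(A^\#,r)\mid r\ge\langle R(A)\rangle\}},\qquad \mathcal G_d:=\overline{\{(B,r)\mid A^\#\le B\le\langle A\rangle,\ r\ge\langle R(A)\rangle\}}.$$

Clearly $\mathcal G\subset\mathcal G_d$. Neither set refers to a mesh. The next lemma is a version of the local representation of G–closures, cf. [14].

**Lemma 4.1.** *(a) Suppose that $A_k\in L^\infty(\Omega;K)$ H–converges to $A^H$, and that $A_k$ and $R(A_k)$ converge weakly$^*$ to $A^0$ and $r$. Then for a.e. $x$ we have $(A^H(x),r(x))\in\mathcal G$, and $(B,r(x))\in\mathcal G_d$ whenever $A^H(x)\le B\le A^0(x)$.*

*(b) If $(B,r)$ is a bounded measurable field with values in $\mathcal G$, there are $A_k\in L^\infty(\Omega;K)$ which H–converge to $B$ and satisfy $\limsup_k\int_\Omega R(A_k)\,dx\le\int_\Omega r\,dx$.*

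*Proof.* (a) Restrict $A_k$ to a cube $Q\subset\Omega$ centred at $x$, rescale it to $Y$ and extend it periodically. Since H–convergence does not depend on boundary conditions, the homogenized matrices of these fields converge to that of $A^H|_Q$.

Now let $Q$ shrink to a common Lebesgue point $x$ of $A^H$, $A^0$ and $r$. A diagonal choice gives periodic $K$-valued fields $\tilde A_j$ with
$$\big(\tilde A_j^\#,\langle\tilde A_j\rangle,\langle R(\tilde A_j)\rangle\big)\to\big(A^H(x),A^0(x),r(x)\big).$$
This proves the first claim.

Any $B$ in the limiting interval can be written as $A^0(x)-C^{1/2}\Theta C^{1/2}$, with $C=A^0(x)-A^H(x)$ and $0\le\Theta\le I$. The same formula for $\tilde A_j$, with the same $\Theta$, gives matrices between $\tilde A_j^\#$ and $\langle\tilde A_j\rangle$ that converge to $B$.

(b) Average $(B,r)$ over the cubes of a fine grid, intersected with $\Omega$, and replace each average by a nearest point of $\mathcal G$. The resulting fields converge to $(B,r)$ in $L^1$. For each of them the assertion follows from the definition of $\mathcal G$, periodic homogenization and locality. A diagonal argument concludes the proof. ∎

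**Lemma 4.2.** *Let $A$ be periodic with values in $K$, and let $\mathcal T$ be a periodic triangulation with $(A^{\mathcal T},\langle R(A)\rangle)\notin\mathcal G$. Then on $\Omega=Y$ there are finitely many data with smooth sources, and $\gamma>0$, such that along the family $(\mathcal T/m)$*
$$\limsup_{h\to0}\ \inf J_h<\inf J .$$

*Proof.* Put $B:=A^{\mathcal T}$ and $r:=\langle R(A)\rangle$. Let $(f^{(i)})_{i\in\mathbb N}$ be a smooth orthonormal basis of $L^2(Y)$, and let $z^{(i)}:=T(B,f^{(i)})$. We use the first $N$ data and $\gamma=1/N$. By Theorem 3.3(a), $J_h(A(m\,\cdot))\to\gamma r$. It suffices to show that $\inf J>\gamma r$ for some $N$.

Otherwise there are $K$-valued fields $A_N$ with $J(A_N)\le\gamma(r+1/N)$. Since $R$ is bounded,

$$\int_YR(A_N)\,dx\le r+\frac1N,\qquad\sum_{i=1}^N\|T(A_N,f^{(i)})-T(B,f^{(i)})\|_{L^2}^2\to0 .$$

Every H–limit of a subsequence thus has the same solution operator as $B$, and so equals $B$. As in Lemma 4.1, the periodic extensions satisfy $A_N^\#\to B$. Hence $(B,r)\in\mathcal G$, a contradiction. ∎

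We arrive at the convergence criterion.

**Theorem 4.3.** *Let $n\ge3$. The following are equivalent.*

*(i) For all domains $\Omega$ as in Section 1, all finite sets of data, all $\gamma>0$ and all regular sequences of triangulations, $\inf J_h\to\inf J$.*

*(ii) $\mathcal G_d=\mathcal G$.*

*The implication (ii) ⇒ (i) also holds for $n=2$.*

*Proof.* Assume (ii). Since $J_h(A)\to J(A)$ for each fixed $A$, we have $\limsup\inf J_h\le\inf J$.

Choose $A_h$ with $J_h(A_h)\le\inf J_h+h$, and pass to a subsequence realizing $\liminf\inf J_h$. By [7, Theorem 3.2] we may assume that $A_h$ Hd–converges to some $B$, and also that the limits in Lemma 4.1(a) exist. Lemmas 3.1 and 4.1(a) give $(B,r)\in\mathcal G_d=\mathcal G$ a.e. With the sequence $(A_k)$ from Lemma 4.1(b) we obtain

$$\inf J\le\limsup_{k\to\infty}J(A_k)\le\frac12\sum_{i=1}^N\|T(B,f^{(i)})-z^{(i)}\|_{L^2}^2+\gamma\int_\Omega r\,dx=\lim_{h\to0}J_h(A_h). \tag{4.1}$$

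This proves (i).

If (ii) fails, then, as $\mathcal G$ is closed, there are a periodic $K$-valued field $A$ and a matrix $B$ with $A^\#\le B\le\langle A\rangle$ and $(B,\langle R(A)\rangle)\notin\mathcal G$. By Theorem 3.3(b) we may take $B=A^{\mathcal T}$ for some $\mathcal T$. Lemma 4.2 then contradicts (i). ∎

**Remark 4.4.** Suppose that $A^\#\in K$ and $R(A^\#)\le\langle R(A)\rangle$ for all periodic $K$-valued fields $A$. Then $\mathcal G$ is the epigraph of $R$. By Lemma 4.1(a), the admissible set is H–closed and $J$ is H–lower semicontinuous, so $(P)$ has a solution. In this case (ii) reads

$$A^\#\le B\le\langle A\rangle\quad\Longrightarrow\quad B\in K\ \text{ and }\ R(B)\le\langle R(A)\rangle . \tag{4.2}$$

If (4.2) holds, (4.1) shows that every Hd–limit of discrete minimizers along a regular sequence solves $(P)$. The choice of $K$ and $R$ in [7] satisfies (4.2), because $aI\le A^\#$, $\langle A\rangle\le bI$ and $|B|^2\le|\langle A\rangle|^2\le\langle|A|^2\rangle$.

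**Remark 4.5.** Theorem 4.3 remains true if $(P_h)$ is restricted to $K$-valued fields that are constant on each element. Indeed, element averages of a $K$-valued field $A$, moved to nearest points of $K$, converge to $A$ in $L^1$ whenever the mesh size tends to zero. This gives the upper bound in the first half of the proof. In the second half, apply the same approximation on the meshes $\mathcal T_k$ from the proof of Theorem 3.3(b). The resulting fields satisfy $A_k^{\mathcal T_k}\to A^W$ and $\langle R(A_k)\rangle\to\langle R(A)\rangle$.

## 5 Examples

**Two isotropic phases.** Let $K=\{aI,bI\}$, and let $aI$ occupy the volume fraction $\theta\in(0,1)$. Put
$$m_+:=\theta a+(1-\theta)b,\qquad m_-:=\big(\theta/a+(1-\theta)/b\big)^{-1}.$$
By the theorem of Murat–Tartar and Lurie–Cherkaev [1, Section 2.2], the closure of the set of matrices $A^\#$ consists of the symmetric matrices whose eigenvalues satisfy $m_-\le\lambda_i\le m_+$ and

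$$\sum_i\frac1{\lambda_i-a}\le\frac1{m_--a}+\frac{n-1}{m_+-a},\qquad\sum_i\frac1{b-\lambda_i}\le\frac1{b-m_-}+\frac{n-1}{b-m_+}. \tag{5.1}$$

It contains every matrix with $m_-\le\lambda_i\le m_+$ and equality in the first bound.

**Corollary 5.1.** *For $n\ge3$, the closure of the set of all $A^{\mathcal T}$, over such mixtures and all periodic triangulations, is described by $m_-\le\lambda_i\le m_+$ and the first inequality of (5.1) alone.*

*Proof.* These conditions are preserved when $A^\#$ is increased to a matrix below $m_+I$. Conversely, let $B$ satisfy them. Since $m_-I$ violates the first bound, the segment from $B$ to $m_-I$ contains a matrix $B'\le B$ for which it is an equality. This $B'$ is a limit of matrices $A^\#$. Order intervals depend continuously on their endpoints, as shown in the proof of Lemma 4.1, so Theorem 3.3(b) gives the assertion. ∎

**A convex admissible set on the standard mesh.** One might expect the discretization to be safe whenever $K$ is closed under both H–convergence and weak convergence. The following example shows that the matrices between the two limits matter, even on well-shaped meshes.

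**Theorem 5.2.** *Let $n=3$, $\Omega=Y$ and $R(A)=\frac12|A|^2$. Every neighbourhood of $I$ contains a compact convex set $K$ with the following properties. The set $L^\infty(Y;K)$ is H–closed and $(P)$ has a solution for all data. Yet on the uniform Kuhn triangulations of width $1/(3m)$ we have $\limsup\inf J_h<\min J$ for suitable data and $\gamma>0$.*

*Proof.* *Step 1: An algebraic inequality.* Let $e:=(1,1,1)/\sqrt3$, and let $\Pi$ be the orthogonal projection of the symmetric matrices onto the traceless diagonal ones.

Suppose that $H=\operatorname{diag}(x_1,x_2,x_3)$ is traceless, $|\nu|=1$ and $H\nu=\beta e$ with $\beta\neq0$. Then

$$\beta^2=\frac3{\sum_ix_i^{-2}}=\frac{12(x_1x_2x_3)^2}{|H|^4}\le\frac29|H|^2,$$

because $(x_1x_2x_3)^2\le|H|^6/54$. Define

$$Q(H):=\tfrac14|\Pi H|^2+\lambda|H-\Pi H|^2,\qquad S:=ee^t-\lambda(I-ee^t).$$

For every symmetric $H$,

$$Q(H)-SH\nu\cdot H\nu=\tfrac14|\Pi H|^2-(H\nu\cdot e)^2+\lambda\big(|H-\Pi H|^2+|(I-ee^t)H\nu|^2\big).$$

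Where the last bracket vanishes, the remaining terms are at least $(\frac14-\frac29)|H|^2$. By compactness we can fix $\lambda$ and $c>0$ such that

$$Q(H)-SH\nu\cdot H\nu\ge c|H|^2\qquad\text{for all symmetric }H\text{ and }|\nu|=1. \tag{5.2}$$

Put $G(H):=Q(H)-\operatorname{trace}(SH)$. For small $\varepsilon>0$ define the compact convex set

$$K:=\{I+H\mid -2\varepsilon I\le H\le2\varepsilon I,\ \ G(H)\le\tfrac32\varepsilon^2\}.$$

*Step 2: H–closedness.* Let $A=I+H$ be periodic with values in $K$. Write $H':=H-\langle H\rangle$ and $C:=\langle A\rangle-A^\#$. With $\nu_k=k/|k|$ and Fourier coefficients $\hat H_k$, formula (3.3) gives

$$C\xi\cdot\xi=\max_w\big\langle-2H'\xi\cdot\nabla w-A\nabla w\cdot\nabla w\big\rangle=(1+O(\varepsilon))\sum_{k\in\mathbb Z^3\setminus\{0\}}|\hat H_k\nu_k\cdot\xi|^2 .$$

Apply (5.2) to the real and imaginary parts of $\hat H_k$ and use Parseval's identity. This yields

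$$\operatorname{trace}(SC)\le\langle Q(H')\rangle-(c-O(\varepsilon))\langle|H'|^2\rangle,\qquad |C|\le2\langle|H'|^2\rangle .$$

For small $\varepsilon$ it follows that

$$G(\langle H\rangle-C)=\langle G(H)\rangle-\langle Q(H')\rangle+\operatorname{trace}(SC)+O(\varepsilon)|C|\le\langle G(H)\rangle\le\tfrac32\varepsilon^2 .$$

Homogenization also preserves the eigenvalue bounds, so $A^\#\in K$. Since $|A^\#|^2\le\langle|A|^2\rangle$, Remark 4.4 shows that $L^\infty(Y;K)$ is H–closed, that $(P)$ has a solution, and that $\mathcal G\subset K\times\mathbb R$.

*Step 3: A discrete limit outside $K$.* We work on $\mathcal K$ with period 3 and rescale to $Y$ afterwards; call the rescaled triangulation $\mathcal T$. The *level* of a node $z$ is $z_1+z_2+z_3$ modulo 3. Give each edge $[z,z+e_i]$ starting at level $s$ the weight $c_s$, where

$$(c_0,c_1,c_2):=(1+\varepsilon,\ 1+\varepsilon,\ 1-2\varepsilon).$$

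Each tetrahedron has exactly one edge in each coordinate direction. On it, let $A$ be the diagonal matrix of the weights of these three edges. The three edges start at different levels, so $H=A-I$ is traceless and diagonal with $|H|^2=6\varepsilon^2$. Thus $\operatorname{trace}(SH)=0$ and $G(H)=\frac32\varepsilon^2$, and $A$ takes values in $K$.

Each coordinate edge belongs to six tetrahedra of volume $1/6$. The finite element energy is therefore that of the cubic resistor network with conductances $c_s$. By uniqueness and translation invariance, the mean-free minimizer in (3.3) depends only on the level. Denoting its increments by $\omega_s$, we find

$$A^{\mathcal T}\xi\cdot\xi=\min_{\omega_0+\omega_1+\omega_2=0}\ \frac13\sum_{s=0}^2c_s\sum_{i=1}^3(\xi_i+\omega_s)^2=|(I-ee^t)\xi|^2+\mu\,(\xi\cdot e)^2 .$$

Here $\mu=1-2\varepsilon^2+O(\varepsilon^3)$ is the harmonic mean of the $c_s$. Hence $A^{\mathcal T}-I=-(1-\mu)ee^t$, and for small $\varepsilon$

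$$G(A^{\mathcal T}-I)=2\varepsilon^2+O(\varepsilon^3)>\tfrac32\varepsilon^2 .$$

So $A^{\mathcal T}\notin K$, and Lemma 4.2 provides the data. ∎
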